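\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{\bf The Price of Internal Consistency under Non-Probability Survey Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A survey file carries one weight per respondent, but corrections for selection bias are often tailored to one question at a time. We determine the cost of merging arbitrary question-specific estimates into one set of weights. The questions are bounded, the weights may depend on the responses, and units enter a sample of expected size $n$ independently, with unknown probabilities of comparable size. For every questionnaire, the worst-case cost over populations equals its combinatorial discrepancy divided by $n$, up to logarithmic factors and a term $1/n$. For a fixed questionnaire, the cost is $o(n^{-1/2})$ if and only if the discrepancy is $o(n^{1/2})$. Over all questionnaires with $K$ questions, it is $o(n^{-1/2})$ if and only if $K=o(n)$. Positive weights with bounded ratios attain the upper bounds, and the lower bounds hold for all real weights. Under missingness at random, with a Poisson reference sample of expected size $n_B\le n$, one set of weights reproduces the doubly robust estimators of any $o(n_B)$ questions simultaneously up to $o_p(n_B^{-1/2})$, provided that their usual linear expansion holds uniformly.
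\end{abstract}

\noindent{\it Keywords:} Calibration; Data integration; Discrepancy theory; Multipurpose survey.

\section{Introduction}

Users of a survey compute means, proportions, distribution functions and cross-tabulations from the same weighted file. Their estimates are then internally consistent: cells add up to margins, and distribution functions are monotone. For a probability sample, the design weights and their calibrated versions \citep{deville1992} serve this purpose. For a non-probability sample, the weights must also remove an unknown selection bias, and the adjustment that suits one question need not suit another.

Two approaches are common when a reference probability sample is available. The first builds weights without using the responses. \citet{wang2022}, extending \citet{wong2018}, calibrated all functions in a reproducing kernel Hilbert space, and they emphasized that the resulting weights serve many questions and preserve internal consistency. The second approach fits a regression for each question, as in doubly robust estimation \citep{chen2020} and its recent refinements \citep{gu2026}. The conflict between the two appears in \citet{wang2022} itself. Their limiting distribution concerns an estimator augmented by a question-specific regression, and their pure weighting estimator is biased in their nonlinear simulation. This raises a basic question: how much accuracy must be given up to have one set of weights?

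In this paper, we answer this question for an arbitrary collection of bounded questions, assuming independent self-selection with probabilities of comparable size. We start from any question-specific estimates and project them onto the estimates that weighting can produce. The resulting additive loss, in the worst case over populations, is called the price of internal consistency. We show that it is governed by the combinatorial discrepancy of the questionnaire, which measures how well a group of respondents can be split into two parts with matching totals. Up to logarithmic factors and a term $1/n$, the price is the discrepancy divided by the expected sample size $n$. For a fixed questionnaire and every polynomial rate slower than $1/n$, the correspondence holds without logarithms. The price is negligible at the root-$n$ scale for all questionnaires with $K$ questions exactly when $K=o(n)$. A companion result gives conditions under which the weights reproduce doubly robust estimators closely enough to inherit their limiting distributions.

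These results differ from existing ones in two respects. First, model calibration \citep{wu2001} turns one fitted regression into weights, and \citet{montanari2009} treated several. Theory for a growing number of calibration variables, such as that of \citet{chauvet2022}, uses conditions on their covariance matrix and a number of variables much smaller than $n$. We need no condition on the dependence among the questions, and we find the exact threshold. Approximate balancing \citep{zubizarreta2015} is usually shown to be feasible by inserting the true inverse probabilities, which gives an error of order $(\log K/n)^{1/2}$ and cannot give $o(n^{-1/2})$. Second, random points are known to improve under reweighting or thinning for particular classes, including Sobolev spaces \citep{krieg2024}, kernel spaces \citep{hayakawa2022} and rectangles \citep{dwivedi2019}. For general classes, discrepancy theory gives accurate samples when the points can be chosen \citep{matousek1999}. We show that a sample which the statistician cannot choose does nearly as well after reweighting, for every bounded class. To our knowledge, this has not been shown before.

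Several ideas come from earlier work. \citet{bickel2003} asked when one estimator can be plugged into many functionals, and projecting noisy answers onto consistent ones is standard in data privacy \citep{nikolov2013}. \citet{mendelson2011} related discrepancy to shattering by the convex hull, which is equivalent to the quantity $v(k)$ below. Our main estimate is a relative deviation inequality with a margin, in the spirit of \citet{bartlett1998}. Its proof uses a counting lemma of \citet{alon2021} and symmetrization with an offset, as in \citet{liang2015}.

Section~\ref{sec:mot} sets up the problem, and Section~\ref{sec:method} defines the weights. Section~\ref{sec:theory} states the main theorems, which Section~\ref{sec:app} applies to specific questionnaires. Section~\ref{sec:con} discusses limitations. All proofs are in the Supplementary Material.

\section{Motivation}\label{sec:mot}

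\subsection{Basic setup}

Consider a finite population of known size $N$. Unit $i$ has an auxiliary vector $x_i$ and a record of answers $z_i$ in a measurable space $\cZ$. The record may contain $x_i$. We observe $(x_i,z_i)$ on a non-probability sample $A$. We may also observe $x_i$ and the inclusion probability $\pi_{B,i}$ on a reference probability sample $B$. The sampling indicators are $\delta_{A,i}$ and $\delta_{B,i}$.

A \emph{question} is a measurable function $f:\cZ\to[-1,1]$, such as a rescaled item, the indicator of a table cell, or the indicator that a score exceeds a cutoff. A \emph{questionnaire} $\cF$ is a finite or countable set of questions containing the constant $1$. The parameters of interest and their weighting estimators are
\[
\bar Y(f)=N^{-1}\sum_{i=1}^Nf(z_i),\qquad \hat Y_w(f)=N^{-1}\sum_{i\in A}w_if(z_i)\qquad(f\in\cF).
\]
We measure an error $e:\cF\to\mathbb{R}$ by
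\[
\norm{e}_\infty=\sup_{f\in\cF}|e(f)|\qquad\text{or}\qquad\norm{e}_\mu=\Big\{\sum_{f\in\cF}\mu(f)e(f)^2\Big\}^{1/2},
\]
where $\mu$ is any probability distribution on $\cF$. Note that $\norm{e}_\mu\le\norm{e}_\infty$.

\subsection{Internal consistency}

We call a family of estimates internally consistent if it equals $\hat Y_w$ for one vector $w$. As in model calibration, $w$ may depend on all the data. The difficulty is that some records are absent from $A$, and the observed records must stand in for them on all questions at once. To quantify this, define
\begin{equation}\label{eq:v}
v(k)=\sup_{\zeta_1,\ldots,\zeta_k\in\cZ}\ \min_{\norm{c}_1=1}\ \sup_{f\in\cF}\Big|\sum_{j=1}^kc_jf(\zeta_j)\Big|,
\end{equation}
where $c\in\mathbb{R}^k$. Thus $v(k)$ is small if any $k$ records satisfy an approximate linear relation. The sequence $v(k)$ is non-increasing, and $v(1)=1$. Our lower and upper bounds use
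\begin{equation}\label{eq:hG}
h(n)=\max_{k\le n}kv(k),\qquad \Gamma(n)=\int_0^1v(\lceil nt\rceil)\log^2(e/t)\,dt.
\end{equation}
The function $\Gamma$ is non-increasing. Since $v(\lceil nt\rceil)\le h(n)/\max(1,nt)$, we have
\begin{equation}\label{eq:Gh}
\Gamma(n)\le Cn^{-1}h(n)\log^3(en)
\end{equation}
for an absolute constant $C$. The combinatorial discrepancy of $\cF$ is
\[
\disc(n)=\max_{k\le n}\ \sup_{\zeta_1,\ldots,\zeta_k\in\cZ}\ \min_{\sigma\in\{-1,1\}^k}\ \sup_{f\in\cF}\Big|\sum_{j=1}^k\sigma_jf(\zeta_j)\Big|.
\]
Taking $c=\sigma/k$ in (\ref{eq:v}) gives $h(n)\le\disc(n)$.

\subsection{Assumptions}

We treat the records as fixed and assume the following about the sample $A$.
\begin{enumerate}
\item[A1.] The indicators $\delta_{A,i}$ are independent, with $\pr(\delta_{A,i}=1)=\pi_{A,i}$. The expected size $n_A=\sum_{i=1}^N\pi_{A,i}$ is a positive integer.
\item[A2.] For a constant $\kappa\ge1$, we have $\kappa^{-1}\le N\pi_{A,i}/n_A\le\kappa$ for all $i$.
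\end{enumerate}
These correspond to Assumptions A1 and A3 of \citet{wang2022}, except that $n_A/N$ may tend to zero. The probabilities $\pi_{A,i}$ are unknown and follow no model. Until Assumption A3 is imposed, they may depend on the answers. Throughout, $C$ and $c_0$ denote positive constants that depend at most on $\kappa$ and may change from line to line.

\section{Proposed method}\label{sec:method}

Let $\hat\theta:\cF\to\mathbb{R}$ be any bounded family of estimates. Each $\hat\theta(f)$ may use its own model, its own auxiliary variables and any external data. Consider the polytope
\[
\cW=\Big\{w\in[0,\infty)^A:\ \sum_{i\in A}w_i=N,\ \ w_i\le3\kappa^2w_j\text{ for all }i,j\in A\Big\}.
\]
If $A$ is empty, $\cW$ consists of the empty vector and $\hat Y_w=0$. We propose the weights
\begin{equation}\label{eq:proj}
\hat w\in\argmin_{w\in\cW}\norm{\hat Y_w-\hat\theta},
\end{equation}
where the norm is $\norm{\cdot}_\infty$ or $\norm{\cdot}_\mu$. For a finite questionnaire, this is a linear or a convex quadratic program. Let
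\[
\Delta=\min_{w\in\cW}\norm{\hat Y_w-\bar Y}_\infty .
\]

\begin{lem}\label{lem:proj}
For every sample and every $\hat\theta$, the weights (\ref{eq:proj}) computed in the respective norm satisfy
\[
\norm{\hat Y_{\hat w}-\bar Y}_\mu\le\norm{\hat\theta-\bar Y}_\mu+\Delta,\qquad
\norm{\hat Y_{\hat w}-\bar Y}_\infty\le2\norm{\hat\theta-\bar Y}_\infty+\Delta.
\]
\end{lem}

We define the \emph{price of internal consistency} as $\Pi(n)=\sup E(\Delta)$. The supremum is over all population sizes, records and selection probabilities satisfying Assumptions A1--A2 with $n_A=n$. Let $\Pi_0(n)\le\Pi(n)$ be the same quantity with $\cW$ replaced by $\mathbb{R}^A$. When $\bar Y$ is known from a census, the estimates $\hat\theta=\bar Y$ have no error, but every weighting method has worst-case expected maximal error at least $\Pi_0(n)$. Hence no method admits a smaller additive term than $\Pi_0(n)$ in the second inequality.

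\begin{rem}
The upper bounds below remain valid for any closed convex set of non-negative weights that sum to $N$, as long as it contains $\cW$. If $\kappa$ is unknown, the ratio constraints can therefore be dropped.
\end{rem}

\section{Asymptotic theory}\label{sec:theory}

We first bound the price for an arbitrary questionnaire and every sample size.

\begin{thm}\label{thm:main}
Under Assumptions A1--A2, for every $\eta\in(0,1]$,
\begin{equation}\label{eq:eta}
E\Big\{\min_{w:\ |w_i\pi_{A,i}-1|\le\eta\ (i\in A)}\norm{\hat Y_w-\bar Y}_\infty\Big\}\le C\eta^{-2}\Gamma(n_A).
\end{equation}
Moreover, for every $n\ge1$,
\begin{equation}\label{eq:price}
\frac{h(n)-1}{8n}\le\Pi_0(n)\le\Pi(n)\le C\,\Gamma(n).
\end{equation}
The lower bound already holds for equal selection probabilities and any given $N\ge2n$.
\end{thm}

The proof is in Section~\ref{s:main}. With the true weights $\pi_{A,i}^{-1}$, even one question typically has an error of order $n_A^{-1/2}$. By (\ref{eq:eta}), if $\Gamma(n_A)=o(n_A^{-1/2})$, a vanishing relative change of these weights makes the errors of all questions simultaneously of smaller order. The method (\ref{eq:proj}) does not need to find these particular weights, since Lemma~\ref{lem:proj} uses only their existence.

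\begin{thm}\label{thm:disc}
For every questionnaire and every $n\ge1$,
\begin{equation}\label{eq:disc}
\frac{c_0\,\disc(n)}{n\log^4(en)}-\frac1n\le\Pi_0(n)\le\Pi(n)\le\frac{C\,\disc(n)\log^3(en)}{n}.
\end{equation}
For a fixed questionnaire and $a\in(0,1)$, if one of the four sequences
\[
\Pi(n),\qquad\Pi_0(n),\qquad v(n),\qquad\disc(n)/n
\]
is $O(n^{-a})$, then all four are. The same holds with $o(n^{-a})$. In particular, $\Pi(n)=o(n^{-1/2})$ if and only if $\disc(n)=o(n^{1/2})$.
\end{thm}

Theorem~\ref{thm:disc}, proved in Section~\ref{s:disc}, converts any upper or lower bound on discrepancy into a statement about survey weights. It also shows that negative or extreme weights cannot improve any of these polynomial rates.

\begin{rem}
At least one logarithm is needed in the upper bound of (\ref{eq:disc}). Let $\cF$ consist of the constant and the indicators of countably many categories. Sorting the records and alternating the signs gives $\disc(n)\le1$. Now take $\lceil4n/\log n\rceil$ equally frequent categories and equal selection probabilities, with $N\ge2n$. Each category is missed, independently, with probability at least $n^{-1/2}$. Some category is thus missed with probability tending to one, so $\Pi_0(n)\ge c_0n^{-1}\log n$ for large $n$.
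\end{rem}

Lemma~\ref{lem:proj} controls aggregate errors. For inference on individual questions, we want the weights to reproduce the question-specific estimators themselves. To study this, we add a super-population model and a reference sample.
\begin{enumerate}
\item[A3.] The $x_i$ are fixed, and $\pi_{A,i}$ is a function of $x_i$. The records $z_i$ are independent, and the law of $z_i$ depends only on $x_i$. The records, the sample $A$ and the sample $B$ are mutually independent.
\item[A4.] The sample $B$ is a Poisson sample whose expected size is a positive integer $n_B\le n_A$, and $\pi_{B,i}\ge n_B/(\kappa N)$ for all $i$.
\end{enumerate}
Assumption A3 expresses missingness at random. Write $m_f(x_i)=Ef(z_i)$ and $\bar m_f=N^{-1}\sum_{i=1}^Nm_f(x_i)$, and define
\begin{equation}\label{eq:T}
T(f)=\bar m_f+N^{-1}\sum_{i\in B}\frac{m_f(x_i)-\bar m_f}{\pi_{B,i}}+N^{-1}\sum_{i\in A}\frac{f(z_i)-m_f(x_i)}{\pi_{A,i}}.
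\end{equation}
This is the usual linear expansion of the normalized doubly robust estimator of \citet{chen2020} when both of its models are correct. We assume no smoothness of $m_f$.

\begin{thm}\label{thm:dr}
Under Assumptions A1--A4,
\begin{equation}\label{eq:dr}
E\Big\{\min_{w\in\cW}\norm{\hat Y_w-T}_\infty\Big\}\le C\,\Gamma(n_B).
\end{equation}
Conversely, fix $\cF$ and $n_B\le n_A\le N$ with $N\ge12\kappa^2n_B$. The supremum of the left side over auxiliary variables, models and probabilities satisfying Assumptions A1--A4 is at least $\{h(n_B)-1\}/(54\kappa^2n_B)$.
\end{thm}

The proof is in Section~\ref{s:dr}. The two samples thus play different roles. The price in accuracy depends on $n_A$. The ability of weights in $\cW$ to reproduce the doubly robust estimators depends on $n_B$, however large $A$ is.

\begin{cor}\label{cor:clt}
Consider a sequence of problems satisfying Assumptions A1--A4 with fixed $\kappa$, $n_B\to\infty$ and $\Gamma(n_B)=o(n_B^{-1/2})$, in which the questionnaire may vary. If $\norm{\hat\theta-T}=o_p(n_B^{-1/2})$ in the norm used in (\ref{eq:proj}), then
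\[
\norm{\hat Y_{\hat w}-\hat\theta}=o_p(n_B^{-1/2}).
\]
\end{cor}

With the maximum norm, every limiting distribution of $n_B^{1/2}\{\hat\theta(f)-\bar Y(f)\}$ is therefore shared by the weighting estimator, and consistent estimators of its variance can be kept. The expansion of $\hat\theta$ is a hypothesis on the question-specific estimators, and it involves no weights.

\begin{rem}\label{rem:rej}
The bound (\ref{eq:dr}) and Corollary~\ref{cor:clt} also hold for rejective sampling. Here $B$ is a Poisson sample, with working probabilities $p_i$ satisfying Assumption A4, conditioned to have size $n_B$, and we require $\max_i|p_i/\pi_{B,i}-1|\le1/48$. This requirement holds once $\sum_ip_i(1-p_i)$ is large \citep{hajek1964}.
\end{rem}

\section{Application}\label{sec:app}

We first ask how many unrelated questions one set of weights can carry. Let $\Pi(n,K)$ and $\Pi_0(n,K)$ be the suprema of $\Pi(n)$ and $\Pi_0(n)$ over all questionnaires with at most $K$ questions.

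\begin{cor}\label{cor:K}
Let $n,K\ge2$. If $K\le n$, then
\[
c_0\frac{K^{1/2}}{n}\le\Pi_0(n,K)\le\Pi(n,K)\le C\frac{K^{1/2}}{n}\log^2\frac{en}{K}.
\]
If $K\ge n$, then $\Pi_0(n,K)$ and $\Pi(n,K)$ are both of order $\min[1,\{n^{-1}\log(eK/n)\}^{1/2}]$. Consequently, $\Pi(n,K)=o(n^{-1/2})$ if and only if $K=o(n)$.

Likewise, if $N\ge12\kappa^2n_B$, the worst case of the left side of (\ref{eq:dr}) over such questionnaires and over Assumptions A1--A4 is $o(n_B^{-1/2})$ if and only if $K=o(n_B)$. The condition on $\Gamma$ in Corollary~\ref{cor:clt} holds whenever $K=o(n_B)$.
\end{cor}

Corollary~\ref{cor:K} permits rare categories and exactly or nearly collinear questions, for which exact calibration equations can be infeasible. Next, we consider two structured questionnaires.

\begin{cor}\label{cor:ex}
\begin{enumerate}
\item[(i)] Fix $q\ge1$. Let the record consist of $p=p_n\ge q$ binary items, and let $\cF$ consist of the constant and the cell indicators of all $q$-way tables. Then $\Pi(n)=o(n^{-1/2})$ if and only if $p^q=o(n)$.
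\item[(ii)] Fix $d\ge2$. Let $\cZ=\mathbb{R}^d$, and let $\cF$ consist of the constant and the indicators of all half-spaces with rational coefficients. Then $\Pi(n)=O(n^{-1/2-1/(2d)})$, and $\Pi_0(n)$ is not $o(n^{-1/2-1/(2d)})$.
\end{enumerate}
\end{cor}

By part (i), all two-way tables can be served at negligible worst-case cost exactly when there are $o(n^{1/2})$ items. Part (ii) covers the distribution functions of all linear scores of $d$ measurements. Both corollaries are proved in Section~\ref{s:cor}.

\section{Concluding remarks}\label{sec:con}

For bounded questions and independent selection with comparable probabilities, the price of internal consistency is determined by discrepancy, up to logarithmic factors. When this price is negligible, an agency can correct each question separately and still release one set of positive weights.

The results have limits. The lower bounds concern the least favorable population, and a particular population may be easier. The guarantees apply to the questions included in $\cF$ when the weights are computed. For arbitrary $\hat\theta$, we control average and maximal errors, and our conclusions for individual questions need the expansion in Corollary~\ref{cor:clt}. Finally, we have not determined the best logarithmic factors in (\ref{eq:disc}), or whether the factor $\log^2(en/K)$ in Corollary~\ref{cor:K} is needed.

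\newpage
\begin{center}\Large\bfseries Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{lem}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelem}{S\arabic{lem}}

\section{Auxiliary lemmas}

A partial labeling of a finite set gives each point the label $0$, the label $1$ or no label. A family of partial labelings shatters a subset if every binary pattern on the subset occurs in the family. The first lemma is due to \citet{alon2021}. We repeat their argument because we need the bound in terms of $M/d$.

\begin{lem}\label{lem:count}
Let $\cP$ be a non-empty family of partial labelings of $M$ points that shatters no set of more than $d$ points. There is a family $\cH$ of binary labelings such that every member of $\cP$ agrees with some member of $\cH$ wherever it has a label, and
\[
\log|\cH|\le2d\log^2(e+eM/d).
\]
For $d=0$, the bound is read as zero.
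\end{lem}

\begin{proof}
For a family $\mathcal{Q}$, let $s(\mathcal{Q})$ be the number of sets it shatters. The empty set counts if $\mathcal{Q}$ is non-empty. Given a point, let $\mathcal{Q}_0$ and $\mathcal{Q}_1$ be the subfamilies that label it $0$ and $1$. Neither shatters a set containing the point. If both shatter a set, then $\mathcal{Q}$ shatters that set with the point added. Hence $s(\mathcal{Q}_0)+s(\mathcal{Q}_1)\le s(\mathcal{Q})$.

Fix $\phi\in\cP$, start with $\mathcal{Q}=\cP$, and visit the points in a fixed order. At each point, guess the label $b$ with the larger $s(\mathcal{Q}_b)$, taking $b=0$ in a tie. If $\phi$ has the label $1-b$, record a mistake, output $1-b$ and replace $\mathcal{Q}$ by $\mathcal{Q}_{1-b}$. Otherwise, output $b$ and keep $\mathcal{Q}$. The output agrees with $\phi$ and is determined by the set of mistakes. Each mistake at least halves $s(\mathcal{Q})$, and $\phi$ stays in $\mathcal{Q}$.

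For $u>0$, there are at most $(e+eM/u)^u$ subsets of size at most $u$. If $d\ge1$, the number of mistakes is therefore at most $\log_2s(\cP)\le u$, where $u=2d\log(e+eM/d)\ge d$. The number of possible outputs is at most $(e+eM/d)^u$. If $d=0$, there are no mistakes.
\end{proof}

Let $\cG$ be the set of finite sums $\sum_j\lambda_jf_j$ with $f_j\in\cF$ and $\sum_j|\lambda_j|\le1$. For a linear functional $L$, we have $\sup_{f\in\cF}|Lf|=\sup_{g\in\cG}Lg$. In the rest of this section, $(a_i,z_i)$, $i=1,\ldots,N$, are independent pairs such that
\begin{equation}\label{eq:a}
0\le a_i\le\kappa/n,\qquad\sum_i\pr(a_i>0)\le n.
\end{equation}
The $z_i$ may be non-random. Write $P_ng=\sum_ia_ig(z_i)$, $Pg=E(P_ng)$, $g_+=\max(g,0)$ and
\[
R(\eta)=\sup_{g\in\cG}\big\{|P_ng_+-Pg_+|-\eta Pg_+\big\}\ge0.
\]
Since $\cG$ is symmetric, every $g\in\cG$ satisfies
\begin{equation}\label{eq:rel}
|P_ng-Pg|\le\eta P|g|+2R(\eta),\qquad \tfrac12P|g|\le P_n|g|+2R(1/2).
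\end{equation}

\begin{lem}\label{lem:rel}
Under (\ref{eq:a}), $E\{R(\eta)\}\le C\eta^{-2}\Gamma(n)$ for every $\eta\in(0,1]$.
\end{lem}

\begin{proof}
Restricting $\cG$ to rational coefficients does not change $R(\eta)$, and it makes all suprema below measurable. Let $d(\alpha)$ be the number of $k\ge1$ with $v(k)\ge\alpha$, possibly infinite, and let $\Phi(u)=\int_0^{\min(u,1)}\log^2(e/t)\,dt$. Since $v(\lceil nt\rceil)\ge\alpha$ exactly when $t\le d(\alpha)/n$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\Gamma(n)=\int_0^\infty\Phi\{d(\alpha)/n\}\,d\alpha.
\end{equation}

\emph{Step 1: one level.} Fix $0<s<s'$, and put $d=d\{(s'-s)/2\}$. Let $P_n'$ be built from an independent copy $(a_i',z_i')$ of the pairs. We claim that
\begin{equation}\label{eq:level}
E\sup_{g\in\cG}\big\{P_nI(g\ge s')-(1+\eta)P_n'I(g>s)\big\}\le C\eta^{-1}\Phi(d/n).
\end{equation}
If $d>n$, the left side is at most $E(P_n1)\le\kappa$, and the claim holds. Suppose that $d\le n$.

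Fix both copies. Consider their $M$ entries with positive coefficients, and note that $E(M)\le2n$. Each $g\in\cG$ labels an entry $1$ if $g\ge s'$ at its record, and $0$ if $g\le s$. Suppose that $k$ entries with records $\zeta_1,\ldots,\zeta_k$ are shattered. Given $c\in\mathbb{R}^k$, choose $g_1$ realizing the pattern $I(c_j>0)$ and $g_2$ realizing the opposite pattern. Then $(g_1-g_2)/2\in\cG$, and
\[
\sum_jc_j\frac{g_1(\zeta_j)-g_2(\zeta_j)}2\ge\frac{s'-s}2\norm{c}_1 .
\]
Thus $v(k)\ge(s'-s)/2$, so $k\le d$. Lemma~\ref{lem:count} gives a family $\cH$ such that each $g$ has an $H\in\cH$ with $I(g\ge s')\le H\le I(g>s)$ on the $M$ entries.

Now exchange $(a_i,z_i)$ with $(a_i',z_i')$ when $\epsilon_i=-1$, where the $\epsilon_i$ are independent fair signs. This preserves the joint law. For $H\in\cH$, let $u_i$ and $u_i'$ be $a_i$ and $a_i'$ multiplied by the labels of their entries, with value zero for a zero coefficient. After the exchange, the supremum in (\ref{eq:level}) is at most $\max_{H\in\cH}X_H$, where
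\[
X_H=\sum_i\big\{(1+\eta/2)\epsilon_i(u_i-u_i')-(\eta/2)(u_i+u_i')\big\}.
\]
We have $(u_i-u_i')^2\le(\kappa/n)(u_i+u_i')$, $(1+\eta/2)^2\le3$ and $\cosh t\le\exp(t^2/2)$. Hence $E_\epsilon\exp(\lambda X_H)\le1$ for $\lambda=\eta n/(3\kappa)$, and
\[
E_\epsilon\max_{H\in\cH}X_H\le\lambda^{-1}\log|\cH|\le\frac{6\kappa d}{\eta n}\log^2(e+eM/d).
\]
The right side is zero for $d=0$, and otherwise it is concave in $M$. Its expectation is at most $C\eta^{-1}(d/n)\log^2(en/d)\le C\eta^{-1}\Phi(d/n)$. This proves (\ref{eq:level}).

\emph{Step 2: all levels.} By Jensen's inequality, (\ref{eq:level}) remains true when either $P_n$ or $P_n'$ is replaced by $P$. Take $s'=(1+\eta)s$, and integrate over $s>0$ using
\[
\int_0^\infty I(g>s)\,ds=g_+,\qquad\int_0^\infty I\{g\ge(1+\eta)s\}\,ds=g_+/(1+\eta).
\]
By (\ref{eq:layer}), $\int_0^\infty\Phi\{d(\eta s/2)/n\}\,ds=2\Gamma(n)/\eta$. Therefore, each of the non-negative variables
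\[
R_1=\sup_{g\in\cG}\{P_ng_+-(1+\eta)^2Pg_+\},\qquad R_2=\sup_{g\in\cG}\{Pg_+-(1+\eta)^2P_ng_+\}
\]
has expectation at most $C\eta^{-2}\Gamma(n)$. Since $(1+\eta)^2\le1+3\eta$ and $(1+\eta)^{-2}\ge1-2\eta$, we get $R(3\eta)\le R_1+R_2$. Replacing $\eta$ by $\eta/3$ finishes the proof.
\end{proof}

The next lemma shows that reweighting absorbs the relative part of the error.

\begin{lem}\label{lem:dual}
Let $L$ be a linear functional on the span of $\cF$ that is bounded on $\cF$. For $\eta\in(0,1]$,
\begin{equation}\label{eq:dual}
\min_{t\in[1-\eta,1+\eta]^N}\ \sup_{f\in\cF}\Big|\sum_it_ia_if(z_i)-Lf\Big|=\sup_{g\in\cG}\big\{Lg-P_ng-\eta P_n|g|\big\}.
\end{equation}
If $L=P$, the expectation of this quantity is at most $C\eta^{-2}\Gamma(n)$.
\end{lem}

\begin{proof}
The left side is $\min_t\sup_{g\in\cG}\{Lg-\sum_it_ia_ig(z_i)\}$. The objective is affine in each argument and continuous in $t$. Both sets are convex, and the set of $t$ is compact. The minimax theorem \citep{fan1953} therefore allows us to minimize first. The choice $t_i=1+\eta\,\mathrm{sign}\{g(z_i)\}$ is optimal and gives (\ref{eq:dual}). If $L=P$, then (\ref{eq:rel}) yields
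\[
Pg-P_ng\le(\eta/2)P|g|+2R(\eta/2)\le\eta P_n|g|+2R(1/2)+2R(\eta/2),
\]
and Lemma~\ref{lem:rel} applies.
\end{proof}

\section{Proofs of Lemma~\ref{lem:proj} and Theorem~\ref{thm:main}}\label{s:main}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
The set $\{\hat Y_w:w\in\cW\}$ is compact and convex. Projection onto it in $L^2(\mu)$ does not increase distances, and the projection of $\bar Y$ is within $\Delta$ of $\bar Y$. This gives the first inequality. For the maximum norm, minimality gives $\norm{\hat Y_{\hat w}-\hat\theta}_\infty\le\Delta+\norm{\hat\theta-\bar Y}_\infty$. The triangle inequality gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The coefficients $a_i=\delta_{A,i}/(N\pi_{A,i})$ satisfy (\ref{eq:a}) with $n=n_A$, and $P=\bar Y$. Lemma~\ref{lem:dual} with $w_i=t_i/\pi_{A,i}$ proves (\ref{eq:eta}).

Next, for any $L$ with $L1=1$, we show that
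\begin{equation}\label{eq:norm}
\min_{w\in\cW}\norm{\hat Y_w-L}_\infty\le2\min_{w:\ |w_i\pi_{A,i}-1|\le1/2\ (i\in A)}\norm{\hat Y_w-L}_\infty.
\end{equation}
This is trivial if $A$ is empty. Otherwise, take $w$ from the set on the right and put $s=\hat Y_w(1)>0$. By Assumption A2, $w/s\in\cW$. Since $|\hat Y_w(f)|\le s$ and $1\in\cF$, we have $\norm{\hat Y_{w/s}-\hat Y_w}_\infty\le|s-1|\le\norm{\hat Y_w-L}_\infty$. This proves (\ref{eq:norm}), and with (\ref{eq:eta}) it gives $\Pi(n)\le C\Gamma(n)$.

For the lower bound, fix $k\le n$ with $v(k)>0$, and let $0<v'<v(k)$. Choose records $\zeta_1,\ldots,\zeta_k$ such that
\begin{equation}\label{eq:ind}
\sup_{f\in\cF}\Big|\sum_jc_jf(\zeta_j)\Big|\ge v'\norm{c}_1\qquad(c\in\mathbb{R}^k).
\end{equation}
For each $j<k$, give the record $\zeta_j$ to $\lfloor N/n\rfloor$ units. Give $\zeta_k$ to the remaining units, and let $\pi_{A,i}=n/N\le1/2$. Each record $\zeta_j$ with $j<k$ has population share at least $1/(2n)$. It is absent from $A$ with probability at least $(1-n/N)^{N/n}\ge1/4$.

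For any real weights, $\hat Y_w(f)-\bar Y(f)=\sum_jc_jf(\zeta_j)$, where $|c_j|\ge1/(2n)$ for every absent record with $j<k$. By (\ref{eq:ind}), $\Pi_0(n)\ge v'(k-1)/(8n)$. Let $v'\uparrow v(k)$, use $v(k)\le1$, and maximize over $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:disc}}\label{s:disc}

We first use Lemma~\ref{lem:dual} to construct signs with small discrepancy.

\begin{lem}\label{lem:round}
Let $D_1,D_2\ge0$ and $\beta_1,\beta_2\in(0,1]$. If $m\Gamma(m)\le D_1m^{\beta_1}+D_2m^{\beta_2}$ for all integers $1\le m\le n$, then
\[
\disc(n)\le C\big(D_1n^{\beta_1}/\beta_1+D_2n^{\beta_2}/\beta_2\big).
\]
\end{lem}

\begin{proof}
Fix $\zeta_1,\ldots,\zeta_k$ with $k\le n$. We update a vector $\sigma\in[-1,1]^k$ in rounds, starting from zero. In each round, put $b_i=1-|\sigma_i|$ and draw independent fair signs $\epsilon_i$. For $l\ge0$, let $S_l=\{i:2^{-l-1}<b_i\le2^{-l}\}$.

If $m=|S_l|\ge1$, the coefficients $a_i=2^lb_i(1+\epsilon_i)/m$, $i\in S_l$, satisfy (\ref{eq:a}) with $m$ in place of $n$ and $\kappa=2$. Apply Lemma~\ref{lem:dual} with $L=P$ and $\eta=1/100$, and put $e_i=t_i(1+\epsilon_i)-1$. Then $|e_i-\epsilon_i|\le0.02$ and, conditionally on the past,
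\begin{equation}\label{eq:step}
E\sup_{f\in\cF}\Big|\sum_{i\in S_l}b_ie_if(\zeta_i)\Big|\le C2^{-l}m\Gamma(m).
\end{equation}
Replace $\sigma_i$ by $\sigma_i+b_ie_i/1.02$, leaving coordinates with $b_i=0$ unchanged. Each coordinate moves by at most $b_i$, so it stays in $[-1,1]$.

With probability at least $1/2$, we have $\epsilon_i\sigma_i\ge0$, and then the new $b_i$ is at most $b_i/25$. In every case it is at most $2b_i$. Since $(1/5+2^{1/2})/2<0.81$, we have $E(b_i^{1/2})\le0.81^s$ after $s$ rounds. The steps are thus almost surely summable, and $\sigma$ converges to a vector of signs.

The size $m_{s,l}$ of $S_l$ after $s$ rounds satisfies $E(m_{s,l})\le2^{(l+1)/2}0.81^sn$. For $\beta\in(0,1]$, Jensen's inequality gives
\[
\sum_{s,l\ge0}2^{-l}E(m_{s,l}^\beta)\le n^\beta\sum_{s,l\ge0}2^{-l+\beta(l+1)/2}0.81^{s\beta}\le Cn^\beta/\beta.
\]
Summing (\ref{eq:step}) over rounds and groups shows that the limiting signs satisfy the asserted bound in expectation. Some vector of signs therefore satisfies it.
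\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
The upper bound in (\ref{eq:disc}) follows from (\ref{eq:price}), (\ref{eq:Gh}) and $h(n)\le\disc(n)$. For the lower bound, let $\beta=1/\log(en)$. For $1\le m\le n$, we have $(m/n)^\beta\ge e^{-1}$, so (\ref{eq:Gh}) gives
\[
m\Gamma(m)\le Ch(n)\log^3(en)(m/n)^\beta.
\]
By Lemma~\ref{lem:round}, $\disc(n)\le Ch(n)\log^4(en)$. Now apply (\ref{eq:price}).

For the equivalences, note that
\[
v(n)\le\disc(n)/n,\qquad v(n)\le8\Pi_0(n)+1/n\le8\Pi(n)+1/n.
\]
It thus suffices to start from a bound on $v$. If $v(n)=O(n^{-a})$, then $n^av(\lceil nt\rceil)$ is at most a constant times $t^{-a}$. The function $t^{-a}\log^2(e/t)$ is integrable on $(0,1)$, so $\Gamma(n)=O(n^{-a})$. Theorem~\ref{thm:main} bounds $\Pi$ and $\Pi_0$, and Lemma~\ref{lem:round} with $\beta_1=1-a$ bounds $\disc$.

If $v(n)=o(n^{-a})$, dominated convergence gives $\Gamma(n)=o(n^{-a})$, which bounds $\Pi$ and $\Pi_0$. For every $\varepsilon>0$, there is then a $D_\varepsilon$ such that $m\Gamma(m)\le\varepsilon m^{1-a}+D_\varepsilon m^{(1-a)/2}$ for all $m$. Lemma~\ref{lem:round} gives $\limsup_nn^{a-1}\disc(n)\le C\varepsilon/(1-a)$. Let $\varepsilon\downarrow0$.
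\end{proof}

\section{Proofs of Theorem~\ref{thm:dr}, Corollary~\ref{cor:clt} and Remark~\ref{rem:rej}}\label{s:dr}

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
Let $P_Ag=N^{-1}\sum_{i\in A}g(z_i)/\pi_{A,i}$. Define $P_Bg$ in the same way, using the unobserved records of $B$. Both satisfy (\ref{eq:a}), with $n=n_A$ and $n=n_B$, and both have expectation $Pg=\bar m_g$. Let $R_A$ and $R_B$ be the corresponding versions of $R$. Write $E_\delta$ for expectation given all sampling indicators.

For $g\in\cG$, put $g^\circ=g-Pg$. Since $1\in\cF$ and $|Pg|\le1$, we have $g^\circ/2\in\cG$. Also, $Pg^\circ=0$ and $P|g^\circ|\le2P|g|$. Formula (\ref{eq:T}) is linear in $f$, and by Assumption A3,
\[
Tg-P_Ag=E_\delta(P_Bg^\circ)+E_\delta(Pg-P_Ag).
\]
By (\ref{eq:rel}),
\begin{align*}
P_Bg^\circ&\le\tfrac18P|g|+4R_B(1/16),\\
Pg-P_Ag&\le\tfrac18P|g|+2R_A(1/8),\\
\tfrac14P|g|&\le\tfrac12P_A|g|+R_A(1/2).
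\end{align*}
Apply $E_\delta$ to the first two inequalities, noting that $P|g|$ is non-random, and then use the third. This gives
\[
\sup_{g\in\cG}\{Tg-P_Ag-\tfrac12P_A|g|\}\le4E_\delta R_B(1/16)+2E_\delta R_A(1/8)+R_A(1/2).
\]
By Lemma~\ref{lem:rel} and $\Gamma(n_A)\le\Gamma(n_B)$, the right side has expectation at most $C\Gamma(n_B)$. Since $T(1)=1$, (\ref{eq:dual}) and (\ref{eq:norm}) prove (\ref{eq:dr}).

For the converse, put $\rho=3\kappa^2$, fix $k\le n_B$, and take records satisfying (\ref{eq:ind}). Give each $\zeta_j$ with $j<k$ to $\lfloor N/(4\rho n_B)\rfloor$ units, and give $\zeta_k$ to the rest. The common share $p$ of the first $k-1$ records satisfies $1/(8\rho n_B)\le p\le1/(4\rho n_B)$. Use equal probabilities in each sample and let $x_i=z_i$, so that $m_f(x_i)=f(z_i)$.

Let $A_j$ and $B_j$ be the sampled units with record $\zeta_j$. Then $T(f)=\sum_jT_jf(\zeta_j)$, where
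\[
T_j=(1-p)|B_j|/n_B+p\,(1-|B\setminus B_j|/n_B)\qquad(j<k).
\]
The second term is independent of $B_j$ and has mean $p^2$. Hence
\[
E(T_j\mid B_j\ne\emptyset)\ge\frac{1-p}{n_B},\qquad\pr(B_j\ne\emptyset)\ge1-e^{-1/(8\rho)}\ge\frac1{9\rho}.
\]
For every $w\in\cW$, we have $N^{-1}\sum_{i\in A_j}w_i\le\rho|A_j|/|A|$, with $0/0=0$. This bound is independent of $B$, and by exchangeability its mean is at most $\rho p$. By (\ref{eq:ind}),
\begin{align*}
E\min_{w\in\cW}\norm{\hat Y_w-T}_\infty&\ge v'\sum_{j<k}E\big\{I(B_j\ne\emptyset)(T_j-\rho|A_j|/|A|)\big\}\\
&\ge\frac{v'(k-1)}{9\rho}\Big(\frac{1-p}{n_B}-\rho p\Big)\ge\frac{v'(k-1)}{18\rho n_B}.
\end{align*}
Let $v'\uparrow v(k)$ and maximize over $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
By (\ref{eq:proj}), $\norm{\hat Y_{\hat w}-\hat\theta}\le\min_{w\in\cW}\norm{\hat Y_w-T}_\infty+\norm{T-\hat\theta}$. Apply (\ref{eq:dr}) and Markov's inequality.
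\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:rej}]
The Poisson design was used in (\ref{eq:dr}) only to bound $E\{R_B(1/16)\}$. Define $\tilde P_B$ and $\tilde R_B$ with $p_i$ in place of $\pi_{B,i}$, keeping the same $P$. Then $|P_Bg_+-\tilde P_Bg_+|\le\tilde P_Bg_+/48$, so $R_B(1/16)\le2\tilde R_B(1/48)$.

Given the records, $\tilde R_B(1/48)$ is the maximum of two non-negative functions of the indicators, one increasing and one decreasing. For independent Bernoulli variables, the conditional mean of an increasing function given their sum is non-decreasing in the sum \citep{efron1965}. Moreover, an integer mean of the sum is also a median \citep{jogdeo1968}. Conditioning on $|B|=n_B$ thus at most doubles the expectation of each of the two functions. Lemma~\ref{lem:rel} for the Poisson design gives the required bound.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:K} and~\ref{cor:ex}}\label{s:cor}

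\begin{proof}[Proof of Corollary~\ref{cor:K}]
For $k\le K$, every $K\times k$ matrix $M$ with entries in $[-1,1]$ admits signs $\sigma$ with $\norm{M\sigma}_\infty\le C\{k\log(eK/k)\}^{1/2}$ \citep{spencer1985,gluskin1989}. Thus $v(k)\le C\{k^{-1}\log(eK/k)\}^{1/2}$ for $k\le K$. For $k>K$, linear dependence gives $v(k)=0$. Therefore,
\[
\Gamma(n)\le C\int_0^{\min(1,K/n)}\Big\{\frac{1}{nt}\log\frac{eK}{nt}\Big\}^{1/2}\log^2(e/t)\,dt.
\]
For $K\le n$, the substitution $t=uK/n$ bounds this by $CK^{1/2}n^{-1}\log^2(en/K)$. For $K\ge n$, it is at most $C\{n^{-1}\log(eK/n)\}^{1/2}$. Theorem~\ref{thm:main} and $\Delta\le2$ give the upper bounds.

For the lower bounds, the proof of Theorem~\ref{thm:main} gives $\Pi_0(n)\ge(k-1)v(k)/(8n)$ for $k\le n$. Let $k\ge2$ be the largest power of two not exceeding $\min(n,K)$. Take as questions the rows of a $k\times k$ Hadamard matrix $H$ whose first row is constant. Since $\norm{Hc}_\infty\ge\norm{c}_2\ge k^{-1/2}\norm{c}_1$, we have $v(k)\ge k^{-1/2}$. This proves the lower bounds whenever $K/n$ is at most a fixed constant.

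For larger $K/n$, let $1\le b\le n$ be an integer. Split $\{1,\ldots,n\}$ into $b$ blocks of size at most $2n/b$, and let $\epsilon$ be uniform on $\{-1,1\}^n$. For $c\in\mathbb{R}^n$ and a block $S$, the Paley--Zygmund inequality gives $\pr(\sum_{j\in S}c_j\epsilon_j\ge\norm{c_S}_2/2)\ge3/32$. By independence and the Cauchy--Schwarz inequality,
\[
\pr\Big[\sum_jc_j\epsilon_j\ge\{b/(8n)\}^{1/2}\norm{c}_1\Big]\ge(3/32)^b.
\]
For any distribution on a finite subset of $\mathbb{R}^n$ and $0<\varepsilon<1/2$, there is a set of at most $Cn\varepsilon^{-1}\log(1/\varepsilon)$ support points meeting every half-space of probability at least $\varepsilon$. This is the $\varepsilon$-net theorem \citep{haussler1987}, in the form given by \citet[Chapter~5]{matousek1999}. Take $\varepsilon=(3/32)^b$, and use these sign vectors and the constant as questions on $\cZ=\{1,\ldots,n\}$. There are at most $n\exp(C_1b)$ of them for an absolute constant $C_1$, and $v(n)\ge\{b/(8n)\}^{1/2}$. The choice $b=\min\{n,\lfloor C_1^{-1}\log(K/n)\rfloor\}$ completes the lower bound.

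Finally, $u^{1/2}\log^2(e/u)\to0$ as $u\to0$, so $K=o(n)$ implies $\Gamma(n)=o(n^{-1/2})$. If $K/n$ stays away from zero along a subsequence, the Hadamard questionnaire has $h(n)$ at least of order $n^{1/2}$ there. The two thresholds now follow from Theorems~\ref{thm:main} and~\ref{thm:dr}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
(i) Put $D=\binom pq$. There are at most $2^qD+1$ questions, so sufficiency follows from Corollary~\ref{cor:K}. For necessity, code the items as $\pm1$, and let $\chi(z)\in\{-1,1\}^D$ list all products of $q$ distinct items. Then $2^{-p}\sum_z\chi(z)\chi(z)^{\mathrm T}$ is the identity matrix.

We use the restricted invertibility theorem \citep{spielman2012}. If the outer products of $m$ vectors in $\mathbb{R}^D$ sum to the identity, then $\lfloor D/4\rfloor$ of the vectors have a Gram matrix whose least eigenvalue is at least $D/(4m)$. For $k\le D/4$, there are thus records with
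\[
\Big\lVert\sum_{j=1}^kc_j\chi(\zeta_j)\Big\rVert_\infty\ge D^{-1/2}\Big\lVert\sum_{j=1}^kc_j\chi(\zeta_j)\Big\rVert_2\ge\frac{\norm{c}_2}2\ge\frac{\norm{c}_1}{2k^{1/2}}.
\]
Each coordinate of $\chi$ is a signed sum of $2^q$ cell indicators, so $v(k)\ge2^{-q-1}k^{-1/2}$. If $p^q/n$ stays away from zero along a subsequence, take $k=\min(n,\lfloor D/4\rfloor)$ in (\ref{eq:price}). Then $n^{1/2}\Pi_0(n)$ also stays away from zero.

(ii) The discrepancy of half-spaces in $\mathbb{R}^d$ is of exact order $n^{1/2-1/(2d)}$ \citep{alexander1990,matousek1995}. Rational half-spaces induce the same subsets of any finite set. The claim follows from Theorem~\ref{thm:disc} with $a=1/2+1/(2d)$.
\end{proof}

\end{document}
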